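# Clustering Data That Are Well-Clusterable in an Unknown Weighted Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RSD of a partition is its smallest distance between clusters divided by its largest distance within a cluster. Yang et al. showed that, when some partition has RSD above one in the given metric, three clustering criteria can be optimized at once. We obtain this conclusion without being given the metric. It suffices that some partition has RSD at least 1 + γ under some weighting of the features or, more generally, of arbitrary base metrics. For a fixed number k of clusters and fixed γ, ε > 0, a deterministic polynomial-time algorithm finds a weighting and a partition whose RSD is at least 1 − ε times the best over all weightings and partitions. In the metric found, the partition is exactly optimal for all three criteria. The algorithm works with or without labeled instances. Under the Exponential Time Hypothesis, polynomial time is lost if ε = 0, if the margin γ is dropped, if k is unbounded, or if full Mahalanobis matrices are allowed.

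## 1. Introduction

A good clustering has a small diameter, the largest distance within a cluster, and a large split, the smallest distance between clusters. The ratio of split to diameter (RSD), also known as Dunn's index [2], combines the two requirements.

These criteria are hard to optimize in general. Gonzalez [3] gave a 2-approximation for the diameter, and Wang and Chen [4] gave one for the RSD. The diameter is hard to approximate even for three clusters in Euclidean space [5]. The situation changes for *well-clusterable* data, that is, data having a partition with RSD above one. Ackerman and Ben-David [6] found this partition in time O(n² log n). Yang et al. [1, Theorems 7 and 9] found it in time linear in n, with or without a few labels, and showed that it optimizes the RSD, the split, and the diameter simultaneously.

In a fixed metric the threshold one cannot be lowered. Take a graph with an isolated vertex, and give adjacent vertices distance 2 and other pairs distance 1. Three clusters with RSD equal to one exist exactly when the graph is 3-colorable. Yet the hypothesis is fragile, since a single irrelevant feature can destroy it. The grid {0,1} × {0,…,M} has no 2-partition with RSD above 2/(M − 1), but its RSD is infinite once the second feature gets weight zero.

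For this reason Yang et al., following the metric learning approach of Xing et al. [7], learn feature weights by a linear program. Their program sees only the labeled instances, and it gives no guarantee for the others. We ask whether the mere *existence* of good weights is enough.

Several lines of work come close to this question.

- Alternating methods, such as that of Witten and Tibshirani [8], choose weights and clusters together, without a global guarantee.
- Charikar et al. [9] and Froese et al. [10] studied the selection of feature subsets that make data clustered at a prescribed radius.
- Karnin et al. [11] found a maximum-margin hyperplane for unlabeled points of the unit ball in time $n^{O(1/\text{margin}^2)}$. That margin is measured in the given metric, so irrelevant features can make it arbitrarily small.
- Bressan et al. [12] allowed an unknown seminorm and recovered a hidden clustering from a label oracle. Their query bound is exponential in the dimension.

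To our knowledge, no earlier algorithm finds a weighting that makes the data well-clusterable in time polynomial in both the number of instances and the number of features, even for two clusters and a constant margin.

We give such an algorithm (Theorems 11 and 12). It also approximates the jointly optimal RSD to any fixed accuracy. Computing that optimum exactly takes quasi-polynomial time, and this is necessary under the Exponential Time Hypothesis (Theorems 8 and 13).

The proofs borrow several known ideas: sparse sampling from a mixture [13], median-of-means tournaments [14], multiplicative weights with a relative entropy potential [15, 16], and the simulation of an online learner on all possible feedback [17]. The additional point is that the dual of the linear program of [1] can take the place of a teacher. If a partition is not nearly optimal, the dual solution places a definite weight on its errors, although the correct partition is unknown.

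Section 2 fixes the notation. Section 3 studies the linear program and its dual. Section 4 presents the algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Notations and Preliminary

The following notation is used throughout.

- $X$: the set of $n$ instances, to be divided into $k$ clusters, where $2\le k<n$.
- $d_1,\dots,d_m$: the *base metrics*, arbitrary pseudometrics on $X$ whose squared values are given as rational numbers. We take $m\ge2$, repeating a metric if necessary.
- $S_1,\dots,S_k$: disjoint sets of labeled instances, either all nonempty (semisupervised learning) or all empty (unsupervised learning).
- $b$: the binary length of the input.
- $[k]=\{1,\dots,k\}$. The logarithm $\log$ has base two.

A partition is written as a surjective map $P:X\to[k]$. We always require $P(x)=i$ for $x\in S_i$. A pair $\{x,y\}$ is *joined* if $P(x)=P(y)$ and *separated* otherwise.

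**Definition 1.** A *weighting* is a vector $z\ge0$ in $\mathbb R^m$. It defines the pseudometric
$$d_z(x,y)=\Big(\sum_{t=1}^m z_t\,d_t(x,y)^2\Big)^{1/2}.$$
The split $s_z(P)$ is the least $d_z$-distance of a separated pair. The diameter $D_z(P)$ is the greatest $d_z$-distance of a joined pair. We put $\mathrm{RSD}_z(P)=s_z(P)/D_z(P)$, with $0/0=0$ and $s/0=\infty$ for $s>0$.

The choice $d_t(x,y)=|x_t-y_t|$ gives feature weighting, which is the diagonal matrix model of [1].

**Definition 2.** Let $\rho(P)=\sup_z \mathrm{RSD}_z(P)$ and $\rho^*=\max_P\rho(P)$.

The next observation is from [1].

**Lemma 3.** *If $\mathrm{RSD}_z(P)>1$, then, in the metric $d_z$, the partition $P$ maximizes the RSD, maximizes the split, and minimizes the diameter.*

*Proof.* Let $P'$ have a different set of clusters. Both partitions have $k$ clusters, so neither refines the other. Hence $P'$ separates a pair joined by $P$ and joins a pair separated by $P$. Thus $s_z(P')\le D_z(P)<s_z(P)\le D_z(P')$. □

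Until Section 4.3 we work with nonempty labeled sets and fix representatives $a_i\in S_i$. We also fix a rational $\gamma\in(0,1]$.

**Definition 4.** A *target* is a pair $(P^*,z^*)$ with $D_{z^*}(P^*)\le1$ and $s_{z^*}(P^*)\ge1+\gamma$. Given a target, we write $d^*=d_{z^*}$ and $\ell(i,j)=d^*(a_i,a_j)$. If $1+\gamma\le\rho^*<\infty$, an *optimal target* is one with diameter $1$ and split $\rho^*$.

Note that $\ell$ is a metric on $[k]$ whose nonzero values exceed one. Targets appear only in the analysis.

## 3. The Metric Learning Model

For a partition $P$, consider the linear program of [1], applied to the whole of $X$:
$$
\begin{aligned}
\max_{z\ge0,\ \sigma}\quad&\sigma\\
\text{s.t.}\quad&\textstyle\sum_t z_t d_t(x,y)^2\ge\sigma&&\text{for all separated pairs},\\
&\textstyle\sum_t z_t d_t(x,y)^2\le1&&\text{for all joined pairs}.
\end{aligned}\tag{1}
$$
The program is feasible. If it is unbounded, an improving ray gives a weighting with $\mathrm{RSD}_z(P)=\infty$. Otherwise its value is $\rho(P)^2$. In both cases a weighting attaining $\rho(P)$ can be found in polynomial time.

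In the bounded case, an optimal dual solution consists of numbers $\alpha_{xy}\ge0$ on the separated pairs and $\beta_{xy}\ge0$ on the joined pairs such that
$$\sum\alpha_{xy}=1,\qquad\sum\beta_{xy}=\rho(P)^2,\qquad \sum\alpha_{xy}d_t(x,y)^2\le\sum\beta_{xy}d_t(x,y)^2\quad\text{for all }t.\tag{2}$$
Extend $\alpha$ and $\beta$ by zero to the remaining pairs, and define a probability distribution on $X$ by
$$\nu_P(x)=\frac{\sum_y(\alpha_{xy}+18\beta_{xy})}{2+36\rho(P)^2}.\tag{3}$$

**Lemma 5.** *Let $(P^*,z^*)$ be an optimal target and let $0<\varepsilon<1$. If $\rho(P)\le(1-\varepsilon)\rho^*$, then*
$$\sum_x\nu_P(x)\,\ell(P(x),P^*(x))^2\ge\varepsilon/38.$$

*Proof.* Put $e(x)=\ell(P(x),P^*(x))$. This is zero if $P(x)=P^*(x)$ and at least $\rho^*$ otherwise. Hence every pair separated by $P$ satisfies
$$d^*(x,y)^2\ge(\rho^*)^2-e(x)^2-e(y)^2.$$

Now let $P(x)=P(y)=i$. If $e(x)=e(y)=0$, then $d^*(x,y)\le1$. Otherwise, passing through $a_{P^*(x)}$, $a_i$, and $a_{P^*(y)}$ gives
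$$d^*(x,y)\le2+e(x)+e(y)\le3(e(x)+e(y)).$$
In both cases $d^*(x,y)^2\le1+18(e(x)^2+e(y)^2)$.

Multiply the last inequality of (2) by $z_t^*$, sum over $t$, and insert the two bounds. We obtain
$$(2+36\rho(P)^2)\sum_x\nu_P(x)e(x)^2\ \ge\ (\rho^*)^2-\rho(P)^2\ \ge\ \varepsilon(\rho^*)^2.$$
The factor on the left is at most $38(\rho^*)^2$. □

## 4. An Unknown Metric: Find the Weights and the Partition Efficiently

Section 4.1 constructs a family of candidate partitions such that some mixture of them is usually right at every instance. Section 4.2 searches for a good vote among the candidates. Section 4.3 removes the labels.

### 4.1. The Candidate Partitions

Let $u\ge2$ be an integer with $2^u\ge k$, and put
$$r=\lceil576/\gamma^2\rceil,\qquad A=2\lceil\log k\rceil+1,\qquad\Gamma=2kA^2.$$
For $i\ne j$ define
$$\varphi_t^{ij}(x)=\frac{d_t(x,a_j)^2-d_t(x,a_i)^2}{d_t(a_i,a_j)^2}.$$
If the denominator vanishes, so does the numerator, and we take the value to be zero. Note that $\varphi_t^{ji}=-\varphi_t^{ij}$.

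**Definition 6.** A *rule* consists of an ordering of the pairs $i<j$ and, for each pair, $u$ blocks of $r$ indices from $[m]$. Indices may repeat, and at most $2\Gamma ur$ distinct indices may occur in the whole rule.

At an instance $x$, the label $i$ beats $j>i$ if $\sum_{t\in B}\varphi_t^{ij}(x)>0$ for more than half of the blocks $B$ of this pair. Otherwise $j$ beats $i$. To classify an unlabeled $x$, go through the pairs in order and delete the loser whenever both labels are still present. Exactly one label survives, and $x$ receives it. Labeled instances keep their labels.

Let $H$ be the set of partitions produced by rules, and let $N=|H|$.

Choosing the ordering, then a list of $2\Gamma ur$ indices, and then the blocks from that list gives
$$N\le(k^2)!\;m^{2\Gamma ur}\,(2\Gamma ur)^{k^2ur}.\tag{4}$$
The same enumeration constructs $H$.

**Lemma 7.** *For every target there is a distribution $\mu$ on $H$ such that, for all $x\in X$ and $L>0$,*
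$$\mu\{h:\ell(h(x),P^*(x))\ge L\}\le 2k\,2^{-u}/L^2.$$

*Proof.* (a) *One comparison.* The numbers $\pi_t^{ij}=z_t^*d_t(a_i,a_j)^2/\ell(i,j)^2$ form a distribution on $[m]$. Suppose that the $ur$ indices of the pair $\{i,j\}$ are independent samples from it.

Let $P^*(x)=i$, and write $\ell=\ell(i,j)$ and $R=d^*(x,a_j)$. Then $R\ge1+\gamma$ and $\ell\le R+1$, so
$$\mathbb E\,\varphi_t^{ij}(x)=\frac{R^2-d^*(x,a_i)^2}{\ell^2}\ge\frac{R-1}{R+1}\ge\frac\gamma3.$$
The triangle inequality for $d_t$ gives
$$\big|d_t(x,a_j)^2-d_t(x,a_i)^2-d_t(a_i,a_j)^2\big|\le2\,d_t(x,a_i)\,d_t(a_i,a_j).$$
Therefore
$$\operatorname{Var}\varphi_t^{ij}(x)\le\mathbb E(\varphi_t^{ij}(x)-1)^2\le4d^*(x,a_i)^2/\ell^2\le4/\ell^2.$$
By Chebyshev's inequality, a block has a nonpositive sum with probability at most $36/(r\gamma^2\ell^2)\le1/(16\ell^2)$. The label $i$ can lose only if at least half of the blocks have a nonpositive sum. Thus
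$$\Pr[\,j\text{ beats }i\text{ at }x\,]\le2^u(16\ell^2)^{-u/2}\le2^{-u}/\ell(i,j)^2.\tag{5}$$

(b) *The survivor.* Order the pairs by nonincreasing $\ell$. If $j\ne i$ survives at $x$, then $i$ was deleted no later than the turn of the pair $\{i,j\}$. So $i$ lost to some $j'$ with $\ell(i,j')\ge\ell(i,j)$. By (5) and a union bound, the survivor is at distance at least $L$ from $i$ with probability at most $k2^{-u}/L^2$. No independence between different pairs is needed here.

(c) *Few distinct indices.* We use the spanner theorem of Althöfer et al. [19]: for each integer $p\ge1$, a metric on $k$ points has a graph with at most $k\lceil k^{1/p}\rceil$ edges in which every two points are connected by a path of length at most $2p+1$ times their distance. Taking $p=\lceil\log k\rceil$ gives such a graph $G$ for $\ell$, with at most $2k$ edges and factor $A$. Along these paths,
$$\frac{d_t(a_i,a_j)}{\ell(i,j)}\le A\max_{\{i',j'\}\in G}\frac{d_t(a_{i'},a_{j'})}{\ell(i',j')}.$$
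Put $\omega_t=A^2\sum_{\{i',j'\}\in G}\pi_t^{i'j'}$. Then $\pi_t^{ij}\le\omega_t$ for all pairs, and $\sum_t\omega_t\le\Gamma$.

Draw one infinite sequence of independent indices with probabilities proportional to $\omega_t$. Each pair $\{i,j\}$ accepts a term $t$ with probability $\pi_t^{ij}/\omega_t$ and uses its first $ur$ accepted terms. These are independent samples from $\pi^{ij}$, as (a) requires.

A pair accepts each term with probability at least $1/\Gamma$. By the Chernoff bound, it accepts fewer than $ur$ of the first $2\Gamma ur$ terms with probability at most $e^{-ur/4}$. Since $k^2e^{-ur/4}\le1/2$, we obtain a rule in the sense of Definition 6 with probability at least $1/2$. Conditioning on this event at most doubles the bound in (b). □

**Theorem 8.** *Fix $k$ and $\gamma$. If $\rho^*\ge1+\gamma$, then a partition and a weighting attaining $\rho^*$ can be found in time $b^{O(\log b)}$.*

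*Proof.* Scale an optimal pair so that it is a target, and take $u=\lceil\log(4kn)\rceil$. Lemma 7 with $L=1$ and a union bound over $X$ give $\mu\{h\ne P^*\}\le1/2$. Hence $P^*\in H$, and it suffices to solve (1) for every member of $H$. The time bound follows from (4). □

### 4.2. Semisupervised Learning

For polynomial time, $u$ must not grow with $n$. Then $H$ need not contain any good partition, and we have to combine its members. Given a rational $\varepsilon\in(0,\gamma/3]$, put
$$\theta=\frac{\varepsilon}{3040k^2},\qquad\kappa=20k\theta=\frac{\varepsilon}{152k},\qquad u=\lceil\log(4k/\theta)\rceil.$$
The distances between clusters may have very different magnitudes. The algorithm tries all rough descriptions of them.

**Definition 9.** A *scale tree* is a tree on $[k]$ in which each edge $f$ is either *long* or *short*. A short edge carries a number $L_f\in\{1,2,4,\dots\}$ with $L_f\le n$. An edge *divides* two labels if they lie on opposite sides of it. For a scale tree and a distribution $\nu$ on $X$, define
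$$\Delta_\nu(g,h)=\sum_x\nu(x)\sum_{f\text{ short}}L_f\,\mathbf 1[f\text{ divides }g(x)\text{ and }h(x)].$$

This is a pseudometric on partitions. The weighted-vote clustering algorithm (*WVC*) is shown in Algorithm 1. To *record* a partition means to solve (1) for it and store it with its best weighting. If (1) is ever unbounded, the algorithm returns that solution at once.

---

**Algorithm 1: WVC**

**Input:** $X$, the base metrics, $S_1,\dots,S_k$, $\gamma$, and $\varepsilon$.

**Output:** A partition and a weighting.

1. Construct $H$ and record each of its members.
2. For each scale tree and each $h_0\in H$:
   - Let $H_0$ consist of those $h\in H$ for which no long edge divides $h(x)$ and $h_0(x)$ at any $x$.
   - Call Search$(w,1)$, with $w$ the uniform distribution on $H_0$.
3. Return the recorded solution with the largest RSD.

**Search$(w,Q)$.** Each instance $x$ and short edge $f$ split $H_0$ into two sets $E_1,E_2$, according to the side of $f$ that contains $h(x)$.

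- *Branching case.* If some $x$ and $f$ give $w(E_1),w(E_2)\ge10\theta/L_f$, choose one such pair. Call Update$(w,Q,E_1)$ and Update$(w,Q,E_2)$.
- *Voting case.* Otherwise, for each $x$ let $P(x)$ be a label $i$ maximizing $w\{h:h(x)=i\}$. Record $P$ and compute $\nu=\nu_P$ by (3). Call Update$(w,Q,E)$ with $E=\{h\in H_0:\Delta_\nu(h,P)\ge\kappa\}$.

**Update$(w,Q,E)$.** Let $q=w(E)$. If $Qq<N^{-4}$, do nothing. Otherwise let $\lambda$ be the integer power of two in $(q/4,q/2]$. Obtain $w'$ from $w$ by multiplying the weights outside $E$ by $\lambda$ and normalizing. Call Search$(w',Qq)$.

---

Every candidate respects the labels, so the voted map $P$ also respects them and is a partition. Every distribution $w$ has full support on $H_0$.

To analyze an update we use the relative entropy $\mathrm{KL}(\mu\|w)=\sum_h\mu(h)\ln(\mu(h)/w(h))$, which is nonnegative.

**Lemma 10.** *Let $\mu$ be a distribution on $H_0$, let $q=w(E)$, and suppose that $\mu(H_0\setminus E)\le(1-q)/10$. Then $q>0$, and the reweighted distribution $w'$ satisfies*
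$$\mathrm{KL}(\mu\|w')\le\mathrm{KL}(\mu\|w)+\tfrac14\ln q.$$

*Proof.* Since $\mu(E)>0$, the set $E$ is nonempty and $q>0$. The normalizing constant is
$$Z=q+\lambda(1-q)\le q(3-q)/2\le\sqrt q,$$
because $v(3-v^2)\le2$ for $0\le v\le1$. Using $1-q\le\min\{1,\ln(1/q)\}$, we also have
$$\mu(H_0\setminus E)\ln\frac1\lambda\le\frac{1-q}{10}\Big(\ln4+\ln\frac1q\Big)\le\frac{\ln4+1}{10}\ln\frac1q\le\frac14\ln\frac1q.$$
The change in relative entropy is $\ln Z+\mu(H_0\setminus E)\ln(1/\lambda)$, which is at most $\frac14\ln q$. □

**Theorem 11.** *For semisupervised learning, let $0<\gamma\le1$ and $0<\varepsilon\le\gamma/3$. On every input, WVC runs in time*
$$F(k,\gamma,\varepsilon)\cdot m^{O(k\log^2k\,\cdot\,\gamma^{-2}\log(k/\varepsilon))}\cdot b^{O(1)},\tag{6}$$
*where $F$ is computable and the implied constants are absolute. If $\rho^*\ge1+\gamma$, its output $(P,z)$ satisfies*
$$\mathrm{RSD}_z(P)\ge(1-\varepsilon)\rho^*>1.$$
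*In the metric $d_z$, the partition $P$ then maximizes the RSD, maximizes the split, and minimizes the diameter.*

*Proof.* (a) *In the voting case, $w(E)\le1/2$.* Fix $x$ and a short edge $f$. The side of $f$ containing $P(x)$ has weight at least $1/k\ge10\theta/L_f$. The branching case does not apply, so the other side has weight below $10\theta/L_f$. Hence
$$\mathbb E_{h\sim w}\Delta_\nu(h,P)\le10k\theta=\kappa/2,$$
and Markov's inequality gives the claim.

(b) *The running time.* Fix the scale tree and $h_0$. By (a) and the branching condition, every update has $q\le1-10\theta/n$. Since $Q\ge N^{-4}$ in every call of Search, the recursion has depth at most $n\ln N/\theta$. The values of $Q$ at the children of a call sum to at most its own value. So there are at most $N^4$ calls at each depth.

Before normalization, all weights are powers of two. Their exponents are bounded in absolute value by twice the depth plus $4\log N$. Each call therefore takes time polynomial in $N$, $b$, $1/\theta$, and the length of $\varepsilon$. There are $N$ choices of $h_0$ and at most $k^k(\log n+2)^k\le k^{O(k)}n$ scale trees. Since $u=O(\log(k/\varepsilon))$, the bound (4) yields (6).

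(c) *The case $\rho^*=\infty$.* An optimal pair has diameter zero, so by scaling we obtain a target with split $L$ as large as we wish. Lemma 7 gives $\mu\{h\ne P^*\}\le2kn/L^2<1$. Thus $P^*\in H$, and step 1 returns a solution with infinite RSD.

From now on, assume $\rho^*<\infty$ and fix an optimal target.

(d) *The right scale tree.* Take a minimum spanning tree of $([k],\ell)$, and write $\ell(f)$ for the length of an edge. Call $f$ long if $\ell(f)^2>n$. Otherwise let $L_f$ be the power of two in $(\ell(f)^2/2,\ell(f)^2]$.

If $f$ divides $i$ and $j$, then $\ell(i,j)\ge\ell(f)$, by minimality of the tree. So, under the distribution of Lemma 7, the edge $f$ divides $h(x)$ and $P^*(x)$ with probability at most $\theta/(2\ell(f)^2)$. The probability that this happens for some $x$ and some long edge is at most $k\theta/2\le1/2$. Condition on the complementary event, and call the resulting distribution $\mu$. Then
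$$\mu\{h:f\text{ divides }h(x)\text{ and }P^*(x)\}\le\theta/L_f\quad\text{for all }x\text{ and all short }f.\tag{7}$$

Choose $h_0$ in the support of $\mu$. Then $H_0$ consists of the candidates $h$ for which no long edge divides $h(x)$ and $P^*(x)$ at any $x$. In particular, $\mu$ is supported on $H_0$.

(e) *Some call records a good partition.* For this scale tree and this $h_0$, say that a call Search$(w,Q)$ is *faithful* if
$$\mathrm{KL}(\mu\|w)\le\ln N+\tfrac14\ln Q.\tag{8}$$
The first call is faithful. Suppose that a faithful call makes an update satisfying the hypothesis of Lemma 10. Then (8) holds for $(w',Qq)$. Since relative entropy is nonnegative, $Qq\ge N^{-4}$, so the update does produce a new faithful call.

In the branching case, take the set $E_i$ corresponding to the side of $f$ that contains $P^*(x)$. Its complement has $\mu$-mass at most $\theta/L_f$ by (7), and $w$-mass at least $10\theta/L_f$. Thus Lemma 10 applies.

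In the voting case, suppose that $\rho(P)<(1-\varepsilon)\rho^*$. Each $P(x)$ equals $h(x)$ for some $h\in H_0$, so the tree path from $P(x)$ to $P^*(x)$ has only short edges. The triangle and Cauchy–Schwarz inequalities give
$$\ell(P(x),P^*(x))^2\le2k\sum_{f\text{ on this path}}L_f.$$
By Lemma 5,
$$\Delta_\nu(P,P^*)\ge\varepsilon/(76k)=2\kappa.$$
Every $h\in H_0\setminus E$ therefore has $\Delta_\nu(h,P^*)>\kappa$. On the other hand, (7) gives $\mathbb E_{h\sim\mu}\Delta_\nu(h,P^*)\le k\theta=\kappa/20$. By Markov's inequality and (a),
$$\mu(H_0\setminus E)\le1/20\le(1-w(E))/10.$$
So Lemma 10 applies again.

Thus every faithful call either records a partition with $\rho(P)\ge(1-\varepsilon)\rho^*$ or has a faithful child. The recursion is finite by (b), so such a partition is recorded.

(f) *The three criteria.* We have $(1-\varepsilon)\rho^*\ge(1-\gamma/3)(1+\gamma)>1$, and Lemma 3 completes the proof. □

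### 4.3. Unsupervised Learning

Without labels, we run *WVC* with $S_i=\{a_i\}$ for every tuple $(a_1,\dots,a_k)$ of distinct instances and keep the best output.

**Theorem 12.** *For unsupervised learning, the conclusions of Theorems 8 and 11 hold with the running times multiplied by $n^k$.*

*Proof.* Some tuple contains one instance from each cluster of a partition attaining $\rho^*$. For this tuple the semisupervised optimum is also $\rho^*$, so the guarantees apply. Every other run obeys the same time bound and returns a feasible solution. □

The partition computed by the algorithms of [1] can be recorded as one more solution. If the original metric is one of the $d_z$ and the data are well-clusterable in it, the output is then at least as good as theirs, however small the margin. When the base metrics all coincide, this recovers the optimality statements of [1, Theorems 7 and 9].

## 5. The Hardness Results

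We now examine the four restrictions in Theorem 11. The Exponential Time Hypothesis (ETH) implies that 3-SAT with $M$ clauses cannot be solved in time $2^{o(M)}$ [20]. By the usual linear-size reduction, this remains true when every clause has at most three literals and every variable occurs in at most three clauses.

Theorems 13 and 14 use general base metrics. Theorems 15 and 16 use points in Euclidean space.

### 5.1. The Accuracy

**Theorem 13.** *Under ETH, no algorithm decides whether $\rho^*\ge\sqrt{7/6}$ in time $b^{o(\log b)}$, even for $k=2$ and three labeled instances.*

*Proof.* (a) *From formulas to subspaces.* As in birthday-type reductions [18], divide the $M$ clauses into $K=\lceil\sqrt M\rceil$ groups of at most $K$ clauses. A variable shares a group with fewer than $9K$ other variables. So we can greedily give each variable a position in $[9K]$ such that the variables of any one group have distinct positions. A vector $y\in\mathbb F_2^{9K}$ then specifies an assignment for each group.

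Let $W=\mathbb F_2^K\times\mathbb F_2^{9K}$, and let $e_g$ denote the unit vectors of $\mathbb F_2^K$. Obtain $J\subseteq W$ by removing

- every $(e_g,y)$ such that $y$ falsifies a clause of group $g$;
- every $(e_g+e_{g'},y)$, with $g\ne g'$, such that $y$ is nonzero at the position of a variable shared by $g$ and $g'$.

The formula is satisfiable exactly when $J$ contains a linear subspace $V$ that projects onto $\mathbb F_2^K$. Indeed, a satisfying assignment gives a vector $y_g$ for each group, and we take the graph of the linear map $e_g\mapsto y_g$. Conversely, choose $(e_g,y_g)\in V$ for each $g$. These vectors satisfy their groups, and they agree on shared variables because their pairwise sums lie in $J$.

Call $\xi\in W$ *special* if $\xi=(\eta,0)$ with $\eta\ne0$. A subspace $V$ projects onto $\mathbb F_2^K$ exactly when $V^\perp$ contains no special vector.

(b) *The data.* The instances are $a,c,c'$ and a pair of twins $x_\xi,x'_\xi$ for each $\xi\in W$. Put $S_1=\{a\}$ and $S_2=\{c,c'\}$.

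There is one base metric for each $t\in J$. To define it, give $c$ and $c'$ the bit 1. Give $x_\xi$ and $x'_\xi$ the bit 1 if $\xi\cdot t=0$, and the bit 0 otherwise. The squared distances are as follows.

- Twins have squared distance $7-2\cdot\text{bit}$.
- Any other two instances different from $a$ have squared distance $2$, $8$, or $6$ when their bits sum to $0$, $1$, or $2$, respectively.
- The squared distance from $a$ to another instance is $5+2\cdot\text{bit}$, except that $d_t(a,x_\xi)^2=6$ for special $\xi$.

All distances lie in $[\sqrt2,2\sqrt2]$, so each $d_t$ is a metric.

(c) *Completeness.* Given $V$ as in (a), let $z$ be the uniform distribution on $V$. Put $c$, $c'$, and all twins with $\xi\in V^\perp$ into cluster 2, and everything else into cluster 1.

Under $z$, the bits in cluster 2 are always 1. The bits in cluster 1 are uniform, and any two of them are equal or independent. No special $\xi$ lies in $V^\perp$. Hence every separated pair has squared distance 7, and every joined pair has squared distance 4, 5, or 6. Thus $\rho^*\ge\sqrt{7/6}$.

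(d) *Soundness.* Suppose that $\mathrm{RSD}_z(P)^2\ge7/6$, and normalize $\sum_tz_t=1$. The separated pair $\{a,c\}$ has squared distance 7, and the joined pair $\{c,c'\}$ has squared distance 6. This forces $s_z(P)^2=7$ and $D_z(P)^2=6$.

Let $p_\xi$ be the $z$-probability that $\xi\cdot t=0$. Both twins have squared distance $8-2p_\xi$ from $c$. So either $p_\xi=1$ and both are in cluster 2, or $p_\xi\le1/2$ and both are in cluster 1. In either case the twins are joined, which gives $7-2p_\xi\le6$. Hence $p_\xi\in\{1/2,1\}$. For special $\xi$, the instance $x_\xi$ must be joined to $a$, so $p_\xi=1/2$.

Let $V$ be the span of the support of $z$. The Fourier coefficient $\sum_tz_t(-1)^{\xi\cdot t}=2p_\xi-1$ equals 1 on $V^\perp$ and 0 elsewhere. By Fourier inversion, $z$ is uniform on $V$, so $V\subseteq J$. Since $V^\perp$ contains no special vector, the formula is satisfiable.

The construction has size $b=2^{O(\sqrt M)}$ and takes time $2^{O(\sqrt M)}$. An algorithm with running time $b^{o(\log b)}$ would therefore solve 3-SAT in time $2^{o(M)}$. □

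An exact algorithm for $\gamma=0.08<\sqrt{7/6}-1$ would decide this problem: run it with a time limit and check its output. Hence the exponent in Theorem 8 has the optimal order under ETH.

### 5.2. The Margin

**Theorem 14.** *Deciding whether $\rho^*>1$ is NP-hard, even for $k=2$ and two labeled instances.*

*Proof.* Given a 3-CNF formula, take as instances two labeled points $\mathsf f\in S_1$ and $\mathsf t\in S_2$, all literals, and two points $x_C,y_C$ for each clause $C$. Introduce the following implications between pairs of instances. For each variable $v$, include $\{\mathsf f,\mathsf t\}\to\{v,\neg v\}$. For each clause $C=l_1\vee l_2\vee l_3$, include
$$\{l_1,\mathsf t\}\to\{x_C,y_C\},\qquad\{x_C,\mathsf f\}\to\{l_2,\mathsf f\},\qquad\{y_C,\mathsf f\}\to\{l_3,\mathsf f\}.$$

Read the cluster of $\mathsf t$ as true. If the set of separated pairs is closed under the implications, then the literals get consistent values, and a false $l_1$ forces $l_2$ or $l_3$ to be true. Conversely, a satisfying assignment extends to such a partition. Make $x_C,y_C$ both false if $l_1$ is true; otherwise make exactly one of them true, corresponding to a true literal. So the formula is satisfiable exactly when some partition has a closed set of separated pairs.

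For each pair $p$, let $d_p^2$ equal 2 on the pairs reachable from $p$ by implications, including $p$ itself, and 1 on all other pairs. Each $d_p$ is a metric.

If the set $U$ of separated pairs is closed, let $z$ be its indicator vector. Joined pairs then have squared distance $|U|$, and separated pairs have squared distance at least $|U|+1$. Conversely, no $d_z$ decreases along an implication. If $\mathrm{RSD}_z(P)>1$, the separated pairs are exactly those longer than $D_z(P)$, and so they form a closed set. □

### 5.3. The Number of Clusters

**Theorem 15.** *For feature weighting with one labeled instance per cluster and $k$ part of the input, deciding whether $\rho^*=\infty$ is NP-hard. Under ETH it cannot be done in time $F(k)\,b^{o(k)}$ for any computable $F$.*

*Proof.* Take a graph whose vertices are divided into $k-1$ classes. Deciding whether it has a clique with one vertex in each class is NP-hard and has the stated ETH lower bound [21].

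Use one feature for each vertex. Let $a_k=0$, let $a_i$ be the indicator vector of class $i$ for $i<k$, and put $S_i=\{a_i\}$. For each two nonadjacent vertices in different classes, add the indicator vector of that pair as an instance.

A weighting gives infinite RSD exactly when the $a_i$ have positive mutual distances and every instance has distance zero from some $a_i$. Its support must then meet every class and contain no nonadjacent pair from different classes. So the support contains the required clique. Conversely, the indicator vector of such a clique is a weighting with these properties. □

Thus the dependence on $k$ in the exponent of (6) is optimal up to logarithmic factors under ETH.

### 5.4. The Case of Full Matrix

The other model of [1] uses distances $\sqrt{(x-y)^{T}\mathbf M(x-y)}$ for an arbitrary positive semidefinite matrix $\mathbf M$.

**Theorem 16.** *For $k=2$, it is NP-hard to distinguish data that have infinite RSD under some $\mathbf M$ from data that have RSD at most one under every $\mathbf M$. This holds with no labels and with one labeled instance per cluster.*

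*Proof.* We reduce from positive 1-in-3-SAT [22], where exactly one variable of each given triple must be true. Assume that every variable occurs in a triple, and add one triple of new variables so that the set $X$ below has more than two points.

Take the rational vector space with a generator $e_v$ for each variable and one more generator $e_*$. Pass to the quotient by the relations $e_{v_1}+e_{v_2}+e_{v_3}=e_*$, one for each triple. If $e_*=0$ in the quotient, the formula is unsatisfiable. Gaussian elimination detects this case, so we may exclude it. Let $X$ consist of $0$, $e_*$, all $e_v$, and the point $e_{v_1}+e_{v_2}$ for each triple. If labels are used, label $0$ and $e_*$ differently.

A satisfying assignment defines a linear functional with value 1 at $e_*$ and values in $\{0,1\}$ on $X$. The associated rank-one matrix gives infinite RSD.

Conversely, suppose that a partition has split $s$ greater than its diameter $D$ under some $\mathbf M$. Let $\chi$ be the indicator of the cluster not containing $0$. We claim that, for points of $X$,
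$$x+y=x'+y'\quad\Longrightarrow\quad\chi(x)+\chi(y)=\chi(x')+\chi(y').$$
The pairs $(x,x')$ and $(y,y')$ have equal lengths, so both are joined or both are separated. The two sums therefore have equal parity. If they were 0 and 2, the parallelogram law would give
$$4s^2\le2\|x-x'\|_{\mathbf M}^2+2\|x-y'\|_{\mathbf M}^2=\|x-y\|_{\mathbf M}^2+\|x'-y'\|_{\mathbf M}^2\le2D^2,$$
which is impossible.

Applying the claim twice gives $\chi(e_{v_1})+\chi(e_{v_2})+\chi(e_{v_3})=\chi(e_*)$ for every triple. If $\chi(e_*)=0$, the same equations make $\chi$ vanish on all of $X$, leaving a cluster empty. Hence $\chi(e_*)=1$, and $\chi$ gives a satisfying assignment. □

## 6. Conclusion

The simultaneous optimization of RSD, split, and diameter does not require the good metric to be known. For fixed $k$, it is enough that some weighting of the base metrics makes the data well-clusterable with a constant margin. A weighting and a partition with nearly the best RSD can then be found in polynomial time. The unlabeled instances take part in learning the metric, and one label per cluster removes a factor $n^k$ from the running time.

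The result is theoretical: the running time is a polynomial of large degree, whereas the algorithms of [1] for a known metric take linear time. We have not determined the best dependence of the exponent on $\gamma$, or whether Theorems 13 and 14 remain true when every base metric is a single coordinate.
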